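\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\filt}{\mathcal{F}}
\newcommand{\Nlab}{N_{\mathrm{lab}}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\discern}{\textsc{Discern}}
\newcommand{\Safe}{\textnormal{\textsc{Safe}}}
\newcommand{\Reg}{\textnormal{\textsc{Regression}}}

\title{Count the Labels: An Elementary Proof of the Matching
Label-Complexity Bounds for Model-Update Audits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Checking that a model update does no harm costs labels. Balachandran (2026)
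showed that if two models disagree on a fraction $\rho$ of traffic, then
$\widetilde\Theta(\rho^2/\eps^2)$ labels are necessary and sufficient to
certify the update at tolerance $\eps$. That proof imports a probabilistic
width bound for a confidence sequence and a sequential change-of-measure
lemma. We give a short proof that uses neither, for the same protocol and
with the same lower-bound constant. For the upper bound, a telescoping sum
shows that the number of labels bought controls the confidence radius on
every sample path. For the lower bound, we reflect the harmful alternative
into a beneficial one and apply Cauchy--Schwarz. The only outside facts used
are the inequalities of Markov, Ville, Jensen, and Cauchy--Schwarz.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A team that replaces a deployed model $f$ by a candidate $g$ wants evidence
that the risk has not gone up by $\eps$ or more. Predictions are cheap and
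labels are expensive, so the natural question is how many labels this
evidence takes. \citet{bal26}, called the source paper below, answers it in
terms of the disagreement rate $\rho$. For losses in $[0,1]$ and
$\rho\ge2\eps$, its \discern{} protocol certifies a benign update with
$\widetilde O(\rho^2\eps^{-2}\log(1/\delta))$ labels, and every sound auditor
needs $\Omega(\rho^2\eps^{-2}\log(1/\delta))$. This pair of bounds
(Theorems~7 and~8 there) is the main result, and we reprove it here.

\paragraph{Two identities and their consequences.}
The upper bound looks hard because the confidence sequence tunes its bets to
a running variance estimate. The source paper appeals to concentration of
that estimate, in a width lemma that it cites without proof. No such
concentration is needed. The squared bet is at most a multiple of
$1/S_{t-1}$, where $S_t$ is a running sum of squares, so the accumulated
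variance penalty is controlled by
\[
\sum_{i\le t}\log\frac{S_i}{S_{i-1}}=\log\frac{S_t}{S_0}.
\]
Unlabeled points have increment zero, so the label count in turn controls
$S_t$. One binomial tail bound then gives both the stopping time and the
label cost.

The lower bound looks hard because the auditor queries and stops adaptively.
Suppose that each labeled disagreement reveals a random sign with mean
$j\theta$, where $j\in\{-1,0,1\}$. The probabilities $p_j$ of a transcript
containing $k$ signs satisfy
\[
p_1\,p_{-1}=(1-\theta^2)^k\,p_0^2 ,
\]
whatever the signs are and however they were selected. Cauchy--Schwarz turns
this into a lower bound on $k$.

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{Upper bound without variance concentration.} A deterministic
inequality (Lemma~\ref{lem:radius}) replaces the width lemma and proves the
upper bound for the unmodified protocol (Theorem~\ref{thm:upper}).
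\item \textbf{Lower bound without information theory.} We prove
Theorem~\ref{thm:lower} without relative entropy, Wald's identity, or data
processing. The bound for pairing-blind auditors (Theorem~\ref{thm:blind})
then follows by linearity of expectation.
\item \textbf{Two by-products.} The same arguments give a lower bound that
holds with high probability, and they give the $\Theta(1/\rho)$ value of
pairing with no logarithmic loss (Corollary~\ref{cor:value}).
\end{enumerate}
We also prove validity, so that no step rests on a lemma of the source
paper. Its printed label bound needs an additive term when $\rho$ is far
below the audited regime, as Remark~\ref{rem:additive} explains.

\section{Related Work}
\label{sec:related}

\paragraph{Paired comparison of classifiers.}
Testing on discordant pairs is due to \citet{mcnemar47}, and
\citet{sawade12} compare two models using importance-weighted labels. The
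auditing problem, the protocol, the complexity statements, and the two-point
hard instance below are all taken from \citet{bal26}.

\paragraph{Anytime-valid inference.}
The confidence sequence is that of \citet{wsr24}. Our coverage proof is
theirs, which builds on \citet{fan15} and \citet{howard21}. \citet{chugg25}
find that its radius is asymptotically of order
$\sqrt{\log t/t}\,\log\log t$. The width lemma of the source paper states the
smaller order $\sqrt{\log\log t/t}$, so it needs a correction, though only by
logarithmic factors. The closest finite-sample result we know is Theorem~6 of
\citet{hart26}. For essentially the same bets, it bounds the radius in terms
of the true variance, outside an event of probability $5\delta/2$. Its
logarithmic factors are sharper than ours. Our bound involves no distribution
and no exceptional event.

The ingredients of that bound are old. They are the sum-of-squares update of
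\citet{welford62} and the logarithmic telescoping familiar from online
learning \citep{hazan07}. \citet{orabona24} use regret bounds to obtain
data-dependent widths for other confidence sequences, and \citet{coelho26}
exploits a variance process that grows only on rare rounds.

\paragraph{Sequential lower bounds.}
The source paper invokes Lemma~1 of \citet{kaufmann16}, which extends the
sample-size inequality of \citet{wald45}. We derive the case we need from the
affinity of \citet{bhatt43}. Evaluating the sample size at a distribution
lying between two others goes back to \citet{hoeffding60}, and pairing the
factors $1\pm\theta$ is a standard step in coin-tossing lower bounds
\citep{mannor04}. We claim none of these devices as new. Our contribution is
the short proof assembled from them.

\section{Setting and the Support Identity}
\label{sec:setting}

The pairs $(X_t,Y_t)$ are i.i.d., the models $f$ and $g$ are fixed, and the
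loss $\ell(a,y)\in[0,B]$ depends only on a prediction $a$ and a label $y$.
Put
\[
D_t=\ell(g(X_t),Y_t)-\ell(f(X_t),Y_t),\qquad
A_t=\mathbf 1\{f(X_t)\ne g(X_t)\},
\]
with means $\Delta=\E D_t$ and $\rho=\E A_t$. Equal predictions have equal
losses, which gives the support identity
\begin{equation}
\label{eq:support}
D_t=A_tD_t,\qquad\text{and hence}\qquad |\Delta|\le B\rho .
\end{equation}

\paragraph{Verdicts.}
An auditor sees each $X_t$ and both predictions at no cost. Using its
observations and private randomness, it may buy the label of any point seen
so far. We write $\Nlab$ for the number of labels bought. Given
$\eps\in(0,B)$, it may issue $\Safe(\eps)$, which claims $\Delta<\eps$, or
$\Reg$, which claims $\Delta>0$. It is \emph{$(\eps,\delta)$-sound} if, on
every instance, the probability that it ever makes a false claim is at most
$\delta$. It is \emph{pairing-blind} if it sees nothing about a point until it
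has paid for that point's label.

\section{The \discern{} Protocol}
\label{sec:protocol}

We recall the protocol of \citet{bal26}. Each tier runs the
empirical-Bernstein confidence sequence (CS) written out in
Appendix~\ref{app:cs}.

\subsection{Tier 0, the zero-label certificate}

Run the CS on $(A_t)$ at level $\delta_0$ to get intervals
$[\underline\rho_t,\overline\rho_t]$. Issue $\Safe(\eps)$ once
$B\overline\rho_t<\eps$.

\subsection{Tier 1, auditing the disagreement region}

Choose $\pi_t\in[\pi_{\min},1]$, where $\pi_{\min}>0$, as a function of $X_t$
and the past $\filt_{t-1}$. Draw $I_t\sim\mathrm{Bern}(\pi_t)$ with fresh
randomness, and buy $Y_t$ if $A_tI_t=1$. Set
\[
Z_t=\frac{A_tI_tD_t}{\pi_t}\in[-c,c],\qquad c=\frac{B}{\pi_{\min}}.
\]
Run the CS at level $\delta_1$ on $\frac12+Z_t/(2c)$, and undo this affine map
to get intervals $[\underline\Delta_t,\overline\Delta_t]$. Issue
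$\Safe(\eps)$ once $\overline\Delta_t<\eps$, and $\Reg$ once
$\underline\Delta_t>0$. Both claims can be true at once, so we bound the time
of each trigger separately. Halting at the first one can only lower the cost.

\section{Theory}
\label{sec:theory}

Write $L_\delta=\log(2/\delta_1)$. Implied constants depend only on the bet
cap $\lmax\in(0,1)$ of the CS. As in the source paper, $\widetilde O$ may hide
factors polylogarithmic in the stream time. All proofs appear in
Appendix~\ref{app:proofs}.

\subsection{Validity}

\begin{theorem}[Anytime validity]
\label{thm:valid}
For every routing rule $(\pi_t)$, with probability at least
$1-\delta_0-\delta_1$, the Tier-0 intervals all contain $\rho$ and the Tier-1
intervals all contain $\Delta$. The protocol is therefore
$(\eps,\delta_0+\delta_1)$-sound.
\end{theorem}

\subsection{Label-complexity upper bounds}

\begin{proposition}[Tier-0 certification time]
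\label{prop:tier0}
Suppose $B\rho\le\eps/2$. With probability at least $1-2\delta_0$, Tier~0
issues $\Safe(\eps)$ within $\widetilde O((B/\eps)\log(2/\delta_0))$ unlabeled
points.
\end{proposition}

\begin{theorem}[Labels to a verdict]
\label{thm:upper}
Let $\pi_t\equiv\pi$, and consider either of two cases.
\begin{enumerate}
\item[(a)] $\Delta\le\eps/2$. The target verdict is $\Safe(\eps)$, and
$\gamma=\eps/2$.
\item[(b)] $\Delta>0$. The target verdict is $\Reg$, and $\gamma=\Delta$.
\end{enumerate}
With probability at least $1-2\delta_1$, Tier~1 issues the target verdict by
a deterministic time
\[
T^\star=O\big(H\log^3(H+2)\big),\qquad
H=\frac{B^2\rho}{\pi\gamma^2}L_\delta+\frac{B}{\pi_{\min}\gamma}L_\delta,
\]
having bought $\Nlab\le2\rho\pi T^\star+L_\delta$ labels. In particular, if
$B\rho\ge\gamma$, then
\begin{equation}
\label{eq:labels}
\Nlab=\widetilde O\Big(\frac{B^2\rho^2}{\gamma^2}L_\delta
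+\frac{\pi}{\pi_{\min}}\cdot\frac{B\rho}{\gamma}L_\delta\Big).
\end{equation}
\end{theorem}

\begin{remark}[The additive term]
\label{rem:additive}
The condition $B\rho\ge\gamma$ is automatic in case (b), by
\eqref{eq:support}. In case (a) it excludes only the regime that the source
paper assigns to Tier~0. There \eqref{eq:labels} holds with $L_\delta$ added.
This term occurs in the source paper's proof but is omitted from its
statement, and the statement is false with no additive term. Indeed, take
$B=\pi=\pi_{\min}=1$, fix $\eps$, and let $\rho=3\delta_1\to0$. The right side
of \eqref{eq:labels} tends to zero, yet the first point is labeled with
probability $3\delta_1>2\delta_1$.
\end{remark}

\subsection{Matching label-complexity lower bounds}

\begin{theorem}[Lower bound for adaptive auditors]
\label{thm:lower}
Let $B=1$ and $0<2\eps\le\rho\le1$. There are instances $P_0$ and $P_1$ with
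the same law of unlabeled data, disagreement rate $\rho$, and risk differences
$0$ and $\eps$ respectively, for which the following holds. If an
$(\eps,\delta)$-sound auditor issues $\Safe(\eps)$ with probability at least
$1-\delta$ under $P_0$, then
\begin{equation}
\label{eq:lower}
\E_{P_0}\Nlab\ge\frac{\rho^2}{4\eps^2}\log\frac1{2.4\,\delta}.
\end{equation}
Moreover, every $(\eps,\delta)$-sound auditor satisfies, for all $n\ge0$,
\begin{equation}
\label{eq:tail}
P_0\big(\Safe(\eps)\text{ is issued and }\Nlab\le n\big)
\le\sqrt\delta\,\exp\Big(\frac{2n\eps^2}{3\rho^2}\Big).
\end{equation}
\end{theorem}

For example, the chance of certifying $P_0$ with at most
$\frac38\rho^2\eps^{-2}\log(1/\delta)$ labels is at most $\delta^{1/4}$. This
can be compared directly with Theorem~\ref{thm:upper}, which is also a
high-probability statement.

\begin{theorem}[Lower bound for pairing-blind auditors]
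\label{thm:blind}
If the auditor in \eqref{eq:lower} is also pairing-blind, then
\[
\E_{P_0}\Nlab\ge\frac{\rho}{4\eps^2}\log\frac1{2.4\,\delta}.
\]
Labeling every point attains this rate up to logarithmic factors.
\end{theorem}

\begin{corollary}[The value of pairing]
\label{cor:value}
Fix $B=1$, $0<2\eps\le\rho\le1$, and $\delta\le1/3$. Consider the
$(\eps,\delta)$-sound auditors that issue $\Safe(\eps)$ with probability at
least $1-\delta$ on every instance with disagreement rate $\rho$ and
$\Delta\le\eps/2$. Charge each its largest value of $\E\Nlab$ on those
instances. The optimal charge is $\Theta(\rho^2\eps^{-2}\log(1/\delta))$, and
among pairing-blind auditors it is $\Theta(\rho\,\eps^{-2}\log(1/\delta))$.
Pairing thus saves a factor $\Theta(1/\rho)$.
\end{corollary}

\section{Limitations and Scope}
\label{sec:limits}

\textbf{Logarithms.} We have not optimized the constants or the factor
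$\log^3$ in Theorem~\ref{thm:upper}.
\textbf{Tuning.} The auditors attaining Corollary~\ref{cor:value} use a bet
tuned to $\rho$, although they are sound on all instances.
Theorem~\ref{thm:upper} requires no knowledge of $\rho$.
\textbf{Tier 0.} The source paper's auxiliary bound on the unlabeled waiting
time has a factor $\log\log(B/\eps)$, derived from its width lemma. We prove
Proposition~\ref{prop:tier0} only with a polylogarithmic factor. No label
bound depends on this.
\textbf{Extensions.} We do not revisit the source paper's treatment of slices,
repeated promotions, Lipschitz losses, or drift.

\section{Conclusion}

Both halves of the $\widetilde\Theta(\rho^2/\eps^2)$ law reduce to pathwise
statements about the label count. The count bounds the radius of the
auditor's interval, and it determines the product of the likelihood ratios of
two opposite alternatives. Elementary inequalities do the rest.

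\appendix

\section{The Confidence Sequence}
\label{app:cs}

Fix a level $\alpha\in(0,1)$ and put $L=\log(2/\alpha)$. For
$W_1,W_2,\ldots\in[0,1]$, define
\[
\widehat\mu_t=\frac{\frac12+\sum_{i\le t}W_i}{t+1},\qquad
S_t=\frac14+\sum_{i\le t}(W_i-\widehat\mu_i)^2,\qquad
\lambda_t=\min\Big\{\lmax,\sqrt{\frac{2L}{S_{t-1}\log(t+1)}}\Big\}.
\]
These are the bets used by \discern{}. The mean estimate $\widehat\mu_t$ and
variance estimate $S_t/(t+1)$ are as specified by \citet{wsr24}. Let
$v_t=(W_t-\widehat\mu_{t-1})^2$ and, for $0\le\lambda<1$,
\[
\psi(\lambda)=-\log(1-\lambda)-\lambda=\sum_{k\ge2}\frac{\lambda^k}{k}
\le\frac{\lambda^2}{2(1-\lambda)}.
\]
The CS is the running intersection of the intervals
\begin{equation}
\label{eq:cs}
\frac{\sum_{i\le t}\lambda_iW_i}{\sum_{i\le t}\lambda_i}\pm r_t,\qquad
r_t=\frac{L+\sum_{i\le t}v_i\psi(\lambda_i)}{\sum_{i\le t}\lambda_i}.
\end{equation}

\begin{lemma}[Coverage; \citealp{wsr24}]
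\label{lem:cover}
Suppose $(W_t)$ is adapted and $\E[W_t\mid\filt_{t-1}]=\mu$. For any
predictable bets in $(0,1)$, with probability at least $1-\alpha$, all the
intervals \eqref{eq:cs} contain $\mu$.
\end{lemma}

\begin{proof}
For $|y|\le1$ we have
$\lambda y-\log(1+\lambda y)=\sum_{k\ge2}(-\lambda y)^k/k\le y^2\psi(\lambda)$.
Take $y=\pm(W_t-\widehat\mu_{t-1})$ and $m=\E[y\mid\filt_{t-1}]$. Then
\[
\E\big[e^{\pm\lambda_t(W_t-\mu)-v_t\psi(\lambda_t)}\mid\filt_{t-1}\big]
\le e^{-\lambda_tm}(1+\lambda_tm)\le1 .
\]
For each sign, the running product of these exponentials is thus a
nonnegative supermartingale started at $1$. Ville's inequality
\citep{ville39} says that such a process ever reaches $e^L$ with probability
at most $e^{-L}=\alpha/2$. If neither product does, every interval contains
$\mu$.
\end{proof}

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:valid}}

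Averaging over $I_t$ gives $\E[Z_t\mid\filt_{t-1},X_t,Y_t]=A_tD_t=D_t$, so
$\E[Z_t\mid\filt_{t-1}]=\Delta$. Also $\E[A_t\mid\filt_{t-1}]=\rho$. Apply
Lemma~\ref{lem:cover} to each tier. When both tiers cover, every verdict is
true, where for Tier~0 we use $\Delta\le B\rho$. \qed

\subsection{A deterministic radius bound}

Put $h_t=\log(t+2)$, which exceeds $1$ for $t\ge1$, and
$K=16/(\lmax(1-\lmax))$.

\begin{lemma}[Radius on every path]
\label{lem:radius}
For any $t\ge1$ and any numbers $a,W_1,\dots,W_t\in[0,1]$,
\[
r_t\le\frac{Kh_t^{3/2}}{t}\Big(L+\sqrt{LQ_t}\Big),
\qquad\text{where } Q_t=\sum_{i\le t}(W_i-a)^2 .
\]
\end{lemma}

\begin{proof}
The recursion $(i+1)\widehat\mu_i=i\widehat\mu_{i-1}+W_i$ gives
\[
S_i-S_{i-1}=\Big(\frac{i}{i+1}\Big)^2v_i,\qquad
\frac{i}{i+1}v_i=(W_i-a)^2+i(\widehat\mu_{i-1}-a)^2-(i+1)(\widehat\mu_i-a)^2 .
\]
Summing over $i$ yields
\begin{equation}
\label{eq:squares}
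S_t-\tfrac14\le\sum_{i\le t}\frac{i}{i+1}v_i\le Q_t+(\tfrac12-a)^2 .
\end{equation}
Hence $S_t\le\frac12+Q_t$. Since $S_t$ does not depend on $a$, the choice
$a=\frac12$ also shows that $4S_t\le t+1$.

\emph{Numerator of $r_t$.} Let $u_i=(S_i-S_{i-1})/S_{i-1}\in[0,4]$. Then
$v_i\le4u_iS_{i-1}$, and concavity gives $u_i\le\frac52\log(1+u_i)$. By the
definition of $\lambda_i$,
\[
v_i\psi(\lambda_i)\le\frac{4Lu_i}{(1-\lmax)\log2}
\le\frac{15L}{1-\lmax}\log\frac{S_i}{S_{i-1}} .
\]
The logarithms sum to $\log(4S_t)\le h_t$, so the numerator is at most
$16Lh_t/(1-\lmax)$.

\emph{Denominator of $r_t$.} The bets are nonincreasing, so the denominator
is at least $t\lambda_t$. Using $S_{t-1}\le\frac12+Q_t$ and $L\ge\frac14$,
\[
\frac{L}{\lambda_t}
\le\max\Big\{\frac{L}{\lmax},\sqrt{h_tL\big(\tfrac14+\tfrac12Q_t\big)}\Big\}
\le\frac{\sqrt{h_t}}{\lmax}\Big(L+\sqrt{LQ_t}\Big).
\]
Combining the two estimates proves the lemma.
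\end{proof}

To apply the lemma we need a horizon and a tail bound. For $H\ge\log2$, let
$T(H)$ be the least positive integer $T$ with $T>100K^2Hh_T^3$. Then
$H\le T(H)=O(H\log^3(H+2))$, and
\begin{equation}
\label{eq:horizon}
\frac{Kh_T^{3/2}}{T}<\frac1{10\sqrt{HT}}\qquad\text{at }T=T(H).
\end{equation}
If $N\sim\mathrm{Bin}(T,p)$, then $\E e^N=(1+(e-1)p)^T\le e^{2pT}$, so Markov's
inequality gives
\begin{equation}
\label{eq:binom}
\Prob(N>2pT+L)\le e^{-L}=\alpha/2 .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:tier0}}

Take $\alpha=\delta_0$, $\gamma=\eps/(2B)\ge\rho$, $H=L/\gamma$, and $T=T(H)$.
With $W_i=A_i$ and $a=0$, the sum $Q_T$ is $\mathrm{Bin}(T,\rho)$. With
probability at least $1-2\delta_0$, the CS covers and $Q_T\le2\rho T+L$. Then
$L+\sqrt{LQ_T}\le2L+\sqrt{2\gamma LT}\le5\gamma\sqrt{HT}$.
Lemma~\ref{lem:radius} and \eqref{eq:horizon} give $r_T<\gamma/2$, so
$\overline\rho_T<\rho+\gamma\le\eps/B$. \qed

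\subsection{Proof of Theorem~\ref{thm:upper}}

Take $\alpha=\delta_1$, so that $L=L_\delta$. Since $\gamma\le c$, we have
$H\ge L\ge\log2$. Let $T=T^\star=T(H)$. The label count
$N=\sum_{i\le T}A_iI_i$ is $\mathrm{Bin}(T,\rho\pi)$. By
Lemma~\ref{lem:cover} and \eqref{eq:binom}, with probability at least
$1-2\delta_1$, the CS covers and $N\le2\rho\pi T+L$. The rest of the argument
is deterministic on this event.

Only labeled points have $Z_i\ne0$, and $|Z_i|\le B/\pi\le c$. Therefore
\[
\sum_{i\le T}Z_i^2\le\frac{B^2}{\pi^2}N\le\frac{2B^2\rho T}{\pi}+c^2L .
\]
With $W_i=\frac12+Z_i/(2c)$ and $a=\frac12$, the left side equals $4c^2Q_T$.
The definition of $H$ gives $cL\le\gamma H\le\gamma\sqrt{HT}$ and
$B^2\rho L/\pi\le\gamma^2H$, so
\[
2c\Big(L+\sqrt{LQ_T}\Big)\le3cL+\sqrt{2B^2\rho LT/\pi}\le5\gamma\sqrt{HT}.
\]
By Lemma~\ref{lem:radius} and \eqref{eq:horizon}, the radius on the scale of
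$\Delta$ is $2c\,r_T<\gamma/2$. Since the interval contains $\Delta$,
\[
\Delta-\gamma<\underline\Delta_T\le\overline\Delta_T<\Delta+\gamma .
\]
Thus $\overline\Delta_T<\eps$ in case (a) and $\underline\Delta_T>0$ in case
(b), after at most $N$ labels. Finally, $\rho\pi H$ is the expression inside
$\widetilde O$ in \eqref{eq:labels}, and it is at least $L$ when
$B\rho\ge\gamma$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\emph{Construction.} Let $\theta=\eps/\rho\le\frac12$. Use $0/1$ loss with
$X\sim\mathrm{Bern}(\rho)$, $f(x)=0$, and $g(x)=x$. For $j\in\{-1,0,1\}$,
define $P_j$ as follows. If $X=0$, then $Y=0$. If $X=1$, then $Y=0$ with
probability $(1+j\theta)/2$, and $Y=1$ otherwise. On a disagreement, $D$ is
then a sign with mean $j\theta$, so $\Delta=j\eps$. Write $\E_j$ for
expectation under $P_j$. We assume nothing about the auditor's behavior under
$P_{-1}$.

Let $M_t$ count the disagreements labeled by time $t$, and let
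$M=\lim_t M_t\le\Nlab$. Let $E_t$ be the event that $\Safe(\eps)$ is issued by
time $t$. Soundness gives $P_1(E_t)\le\delta$. Put $\kappa=\frac23\theta^2$.
Since $-\log(1-\theta^2)\le\theta^2/(1-\theta^2)\le2\kappa$, we have
$\sqrt{1-\theta^2}\ge e^{-\kappa}$.

\emph{Reflection.} We claim that every bounded $w\ge0$ determined by the
auditor's run up to time $t$ satisfies
\begin{equation}
\label{eq:mirror}
\E_0\big[\sqrt w\,e^{-\kappa M_t}\big]\le\sqrt{\E_1w}.
\end{equation}
Condition on the inputs and the auditor's private randomness, whose joint law
does not depend on $j$. Up to time $t$, the auditor is now a finite
deterministic decision tree that reads independent signs. A leaf $\omega$ is
reached exactly when the $k=M_t(\omega)$ signs on its path take prescribed
values $d_1,\dots,d_k$. This has probability
$p_j(\omega)=\prod_{i\le k}\frac{1+j\theta d_i}2$, so
$p_1p_{-1}=(1-\theta^2)^kp_0^2$. By Cauchy--Schwarz and
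$\sum_\omega p_{-1}=1$,
\[
\sum_\omega p_0\sqrt w\,e^{-\kappa M_t}
\le\sum_\omega\sqrt{wp_1}\,\sqrt{p_{-1}}
\le\Big(\sum_\omega wp_1\Big)^{1/2}.
\]
Averaging over the conditioning, with concavity of the square root, proves
\eqref{eq:mirror}.

\emph{Tail bound.} Taking $w=\mathbf 1_{E_t}$ gives
$e^{-\kappa n}P_0(E_t,\ \Nlab\le n)\le\sqrt\delta$. Let $t\to\infty$ to obtain
\eqref{eq:tail}.

\emph{Expectation bound.} We may assume that $x=\log\frac1{2.4\delta}$ is
positive, that is, $\delta<5/12$. Let $b=(1-\delta)/\delta>1$, and take $w=b$
on $E_t$ and $w=1/b$ elsewhere. Then $\E_1w\le\delta b+(1-\delta)/b=1$.
Jensen's inequality applied to \eqref{eq:mirror} gives
$\E_0[\frac12\log w-\kappa M_t]\le0$, or
$2\kappa\,\E_0M_t\ge(2P_0(E_t)-1)\log b$. Letting $t\to\infty$,
\[
\tfrac43\theta^2\,\E_0M\ge(1-2\delta)\log b .
\]
Now $1-2\delta\ge1-e^{-x}\ge x/(1+x)$, and
$\log b\ge x+\log1.4\ge(1+x)/3$. The right side is therefore at least $x/3$,
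so
\begin{equation}
\label{eq:M}
\E_0\Nlab\ge\E_0M\ge\frac{x}{4\theta^2}
=\frac{\rho^2}{4\eps^2}\log\frac1{2.4\,\delta}.
\end{equation}
This proves \eqref{eq:lower}. \qed

\subsection{Proof of Theorem~\ref{thm:blind}}

Whether a pairing-blind auditor buys label $i$ is independent of $A_i$.
Summing over $i$ gives $\E_0M=\rho\,\E_0\Nlab$, and \eqref{eq:M} gives the
lower bound. Labeling every point produces the increments $D_t$, which are
those of Tier~1 with $\pi=\pi_{\min}=1$. Its label cost is the stream time of
Theorem~\ref{thm:upper}, namely $\widetilde O(\rho L_\delta/\eps^2)$. \qed

\subsection{Proof of Corollary~\ref{cor:value}}

The lower bounds follow from Theorems~\ref{thm:lower} and~\ref{thm:blind},
since $\log\frac1{2.4\delta}=\Theta(\log\frac1\delta)$ for $\delta\le\frac13$.
For the upper bounds we use the standard device of a tuned constant bet
\citep[see, e.g.,][Theorem~1]{li26}. Run Tier~1 alone with
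$\pi=\pi_{\min}=1$, $\alpha=\delta/2$, and
$\lambda_t\equiv\lambda=\eps/(16\rho)$, and halt at
$T=\lceil600\rho L/\eps^2\rceil$. This auditor is sound by
Lemma~\ref{lem:cover}.

With probability at least $1-\delta$, the CS covers and the number $N$ of
disagreements is at most $2\rho T+L\le3\rho T$. By \eqref{eq:squares} with
$a=\frac12$, we have $\sum_{i\le T}v_i\le2Q_T\le N/2$. Also
$\psi(\lambda)\le\lambda^2$. The radius on the scale of $\Delta$ is thus
\[
2r_T\le\frac{2L}{\lambda T}+\frac{\lambda N}{T}
<\frac{\eps}{16}+\frac{3\eps}{16}=\frac\eps4,
\]
and $\overline\Delta_T<\Delta+\eps/2\le\eps$. The expected cost is at most
$\rho T$ if only disagreements are labeled, and at most $T$ if every point is.
\qed

\begin{thebibliography}{99}

\bibitem[Balachandran(2026)]{bal26}
V.~B. Balachandran. Pay only for disagreement: Certified no-regression
verdicts for model updates with matching label-complexity bounds.
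arXiv:2609.17560, 2026.

\bibitem[Bhattacharyya(1943)]{bhatt43}
A.~Bhattacharyya. On a measure of divergence between two statistical
populations defined by their probability distributions.
\emph{Bulletin of the Calcutta Mathematical Society}, 35, 1943.

\bibitem[Chugg and Ramdas(2025)]{chugg25}
B.~Chugg and A.~Ramdas. Closed-form empirical Bernstein confidence sequences
for scalars and matrices. arXiv:2512.21300, 2025.

\bibitem[Coelho(2026)]{coelho26}
R.~Coelho. Comparing tail forecasts: The number of exceedances is the sample
size. arXiv:2610.40366, 2026.

\bibitem[Fan et~al.(2015)]{fan15}
X.~Fan, I.~Grama, and Q.~Liu. Exponential inequalities for martingales with
applications. \emph{Electronic Journal of Probability}, 20, 2015.

\bibitem[Hart and C\^irstoiu(2026)]{hart26}
O.~Hart and C.~C\^irstoiu. Efficient estimation and verification of quantum
properties by stopping early. arXiv:2612.06471, 2026.

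\bibitem[Hazan et~al.(2007)]{hazan07}
E.~Hazan, A.~Agarwal, and S.~Kale. Logarithmic regret algorithms for online
convex optimization. \emph{Machine Learning}, 69, 2007.

\bibitem[Hoeffding(1960)]{hoeffding60}
W.~Hoeffding. Lower bounds for the expected sample size and the average risk
of a sequential procedure. \emph{Annals of Mathematical Statistics}, 31(2),
1960.

\bibitem[Howard et~al.(2021)]{howard21}
S.~R. Howard, A.~Ramdas, J.~McAuliffe, and J.~Sekhon. Time-uniform,
nonparametric, nonasymptotic confidence sequences.
\emph{Annals of Statistics}, 49(2), 2021.

\bibitem[Kaufmann et~al.(2016)]{kaufmann16}
E.~Kaufmann, O.~Capp\'e, and A.~Garivier. On the complexity of best-arm
identification in multi-armed bandit models.
\emph{Journal of Machine Learning Research}, 17, 2016.

\bibitem[Li et~al.(2026)]{li26}
B.~Li, Y.~Chen, and L.~Huang. AV-AIVAT: $74\times$ cheaper agent evaluation
with certified anytime-valid stopping in imperfect-information games.
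arXiv:2608.06362, 2026.

\bibitem[Mannor and Tsitsiklis(2004)]{mannor04}
S.~Mannor and J.~N. Tsitsiklis. The sample complexity of exploration in the
multi-armed bandit problem. \emph{Journal of Machine Learning Research}, 5,
2004.

\bibitem[McNemar(1947)]{mcnemar47}
Q.~McNemar. Note on the sampling error of the difference between correlated
proportions or percentages. \emph{Psychometrika}, 12(2), 1947.

\bibitem[Orabona and Jun(2024)]{orabona24}
F.~Orabona and K.-S. Jun. Tight concentrations and confidence sequences from
the regret of universal portfolio.
\emph{IEEE Transactions on Information Theory}, 70(1), 2024.

\bibitem[Sawade et~al.(2012)]{sawade12}
C.~Sawade, N.~Landwehr, and T.~Scheffer. Active comparison of prediction
models. In \emph{Advances in Neural Information Processing Systems}, 2012.

\bibitem[Ville(1939)]{ville39}
J.~Ville. \emph{\'Etude critique de la notion de collectif}.
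Gauthier-Villars, 1939.

\bibitem[Wald(1945)]{wald45}
A.~Wald. Sequential tests of statistical hypotheses.
\emph{Annals of Mathematical Statistics}, 16(2), 1945.

\bibitem[Waudby-Smith and Ramdas(2024)]{wsr24}
I.~Waudby-Smith and A.~Ramdas. Estimating means of bounded random variables by
betting. \emph{Journal of the Royal Statistical Society, Series B}, 86(1),
2024.

\bibitem[Welford(1962)]{welford62}
B.~P. Welford. Note on a method for calculating corrected sums of squares and
products. \emph{Technometrics}, 4(3), 1962.

\end{thebibliography}

\end{document}
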